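# The Price of Safety in Distributed Optimal Output Consensus of Heterogeneous Linear Agents with Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much optimality heterogeneous linear agents must give up to respect convex safety constraints under disturbances of magnitude at most $\varepsilon$. Let $\Delta(\varepsilon)$ be the least asymptotic loss that causal controllers can guarantee with bounded signals. Suppose that only the outputs are constrained, by finitely many smooth convex inequalities, and that the total cost is smooth and strongly convex. We prove that $\Delta(\varepsilon)$ is zero, of order $\varepsilon^2$, or of order $\varepsilon$, and we decide which case occurs from the unstable transmission zeros and the binding constraint normals. We also construct a distributed protocol for stabilizable agents that know their own models and states, start at rest with a margin for the disturbance, and sense subgradients only at their own outputs. It applies to convex costs whose sum has a unique minimizer, and to convex state and input constraints that let each agent rest anywhere in the safety zone. The protocol is safe at all times and has loss at most $\Delta(\Lambda\varepsilon)$, where $\Lambda$ depends only on the dimensions of the individual agents and grows polynomially with them.

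## I. INTRODUCTION

Distributed optimal consensus asks a network of agents to agree on a minimizer of the sum of their private costs [2]. For agents with dynamics, the usual design has a decision-making layer that generates references and a control layer that tracks them [3], [4].

Safety is hardest to reconcile with optimality when the minimizer lies on the boundary of the safety zone. Ma, Liang and Hong [1] addressed this conflict for linear agents by confining each reference to an expanding subset of the zone and each output to a shrinking ball around its reference. Shangguan et al. [5] treat nonlinear agents using dynamic safety margins, and Delimpaltadakis et al. [6] treat a single plant using barrier functions. These models contain no persistent disturbance. When one is present, the ball in [1] cannot in general shrink to a point.

Robust designs ensure convergence to a neighborhood of the optimum [7] or tighten the constraints [8]. In process control, the resulting retreat from the boundary is called back-off [9]. For known costs, it can be reduced numerically by choosing a gain that shapes an ellipsoidal operating region [10]. Sufficient conditions for a disturbance to defeat every constrained controller appear in [11]. To our knowledge, these works leave open the order of the unavoidable loss, and whether agents that do not know the costs can attain it.

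There are two main difficulties. First, a lower bound must cover nonlinear controllers, which can outperform linear ones under peak-bounded disturbances [15]. Second, the best operating region is thin in directions that depend on the unknown optimum. The agents must find it from gradients measured at different, disturbed points.

The contributions are as follows.

1) For output constraints and smooth strongly convex costs, we prove that the unavoidable loss is $0$, $\Theta(\varepsilon^2)$ or $\Theta(\varepsilon)$, with a necessary and sufficient condition for each case (Theorem 5.2). Corners and degenerate multipliers are allowed. If the unstable zeros have geometric multiplicity one and at most one constraint binds, the loss is $O(\varepsilon^2)$ for all but finitely many normal directions.

2) Under Assumptions 2.1, 2.2 and 3.1, one distributed protocol is always safe and performs at least as well as any centralized controller that knows the costs and faces disturbances $\Lambda$ times larger (Theorems 4.1 and 5.1). The factor $\Lambda$ is independent of the graph, the number of agents, the plant matrices, the costs and the constraints. Smoothness and strong convexity are not needed.

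3) With semialgebraic costs and state and input constraints, the unavoidable loss for small $\varepsilon$ is zero or has order $\varepsilon^a$ for a rational $a\ge1$. Every such exponent occurs (Theorem 5.3).

Section II formulates the problem and Section III presents the protocol. Sections IV and V analyze convergence and safety. Section VI solves two examples, and Section VII concludes.

*Notations:* $\mathbb B$ is the closed Euclidean unit ball, $e_j$ is a coordinate vector, and $\Pi_{\mathcal U}$ is the orthogonal projection onto a subspace $\mathcal U$. We write $\|\cdot\|$ for the Euclidean or induced norm and $\|\cdot\|_F$ for the Frobenius norm. The relations $\succ$ and $\succeq$ include symmetry. Also, $\ln^+=\max\{\ln,0\}$. Orders in $\varepsilon$ refer to $\varepsilon\to0$ with the other data fixed.

## II. Preliminaries and Problem Formulation

### A. Graph theory

The agents $\mathcal V=\{1,\dots,N\}$ communicate over a connected undirected graph with a fixed spanning tree. They compute a sum of local vectors by passing partial sums to the root and returning the total. Messages may have arbitrary finite delays.

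### B. Convex bodies

For a convex body $P\subset\mathbb R^d$, let $\operatorname{cen}(P)$ and $R_P^2$ be the mean and covariance of the uniform distribution on $P$, with $R_P\succ0$. Put $\phi_P(s)=\operatorname{cen}(P)+R_Ps$.

**Lemma 2.1.** The following known facts hold.

1. ([16]) $\phi_P(\mathbb B)\subseteq P\subseteq\phi_P((d+1)\mathbb B)$.
2. ([17]) For $v\ne0$ and $t\ge0$, the half-space $\{\phi_P(s):v^Ts\ge t\|v\|\}$ contains at least a fraction $1/e-t$ of the volume of $P$.
3. (Minkowski, see [18]) If $\operatorname{cen}(P)=0$, then $-P\subseteq dP$.
4. (John, see [18]) If $P=-P$, then $Q^{1/2}\mathbb B\subseteq P\subseteq\sqrt d\,Q^{1/2}\mathbb B$ for some $Q\succ0$.

### C. Problem formulation

Agent $i$ obeys
$$\dot x_i=A_ix_i+B_iu_i+E_iw_i,\qquad y_i=C_ix_i,\qquad \|w_i(t)\|\le\varepsilon, \tag{1}$$
where $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, $y_i\in\mathbb R^p$, and $w_i$ is an unknown measurable disturbance. Write
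$$z_i=\operatorname{col}(x_i,u_i),\quad \nu_i=n_i+m_i,\quad M_i=[A_i\ \ B_i],\quad \Gamma_i=[I\ \ 0],\quad \bar C_i=C_i\Gamma_i .$$
An *equilibrium* is a point of $\ker M_i$.

The agents share a safety zone $\Omega\subset\mathbb R^p$. Agent $i$ has a private cost $f_i$ and a private constraint set $Z_i\subseteq\mathbb R^{\nu_i}$. Put $f=\sum_if_i$, $f^*=\min_\Omega f$ and $\Phi=\max_\Omega f-f^*$. The objectives are the following.

- **O1 (Safety Objective).** $z_i(t)\in Z_i$ for all $i$ and $t\ge0$.
- **O2 (Optimal Objective).** The loss $\mathcal L=\limsup_{t\to\infty}\max_if(y_i(t))-f^*$ is as small as possible.

Agent $i$ knows its own matrices, $Z_i$, $\Omega$ and $\varepsilon$. It measures $x_i(t)$ and an arbitrary subgradient of $f_i$ at $y_i(t)$. It has no access to cost values. The next two assumptions are in force throughout.

**Assumption 2.1.** The set $\Omega$ is compact and convex with nonempty interior. Each $f_i:\mathbb R^p\to\mathbb R$ is convex, and $f$ has a unique minimizer $y^*$ on $\Omega$.

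**Assumption 2.2.** Each pair $(A_i,B_i)$ is stabilizable. The set $Z_i$ is closed and convex, satisfies $\bar C_iZ_i\subseteq\Omega$, and has an equilibrium in its interior. Every $y\in\Omega$ is the output of an equilibrium in $Z_i$.

**Remark 2.1.** We call $Z_i=\{z:\bar C_iz\in\Omega\}$ the *output-constrained case*. This is the setting of [1]. In this case, Assumption 2.2 is equivalent to stabilizability together with the transmission zeros condition
$$\operatorname{Rank}\begin{bmatrix}A_i&B_i\\ C_i&0\end{bmatrix}=n_i+p. \tag{2}$$

For $\delta\ge0$ and $W\subseteq\Omega$, define
$$\Omega_\delta=\{y\in\Omega:f(y)\le f^*+\delta\},\qquad Z_i(W)=\{z\in Z_i:\bar C_iz\in W\}.$$
Convexity gives
$$(1-a)y^*+a\Omega_\delta\subseteq\Omega_{a\delta},\qquad 0\le a\le1. \tag{3}$$

A *strategy* maps disturbances to locally integrable inputs, in such a way that disturbances agreeing a.e. on $[0,t]$ produce inputs agreeing a.e. on $[0,t]$.

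**Definition 2.1.** An agent *holds* a set $S$ at level $\varepsilon$ if some initial state and strategy have the following property: for every disturbance bounded by $\varepsilon$, there are $t_0$ and $\varrho$ such that $z(t)\in S\cap\varrho\mathbb B$ for a.e. $t\ge t_0$. The *price of safety* is
$$\Delta(\varepsilon)=\inf\{\delta>0:\text{every agent } i \text{ holds } Z_i(\Omega_\delta)\text{ at level }\varepsilon\},$$
with $\inf\emptyset=\infty$.

**Remark 2.2.** Every causal controller that achieves O1 with bounded trajectories has $\sup_w\mathcal L\ge\Delta(\varepsilon)$. Indeed, if $\sup_w\mathcal L<\delta$, setting the other agents' disturbances to zero gives a strategy with which agent $i$ holds $Z_i(\Omega_\delta)$. The controller may be nonlinear and centralized, know the costs, and observe the disturbances.

**Lemma 2.2.** If an agent holds $S$ at level $\varepsilon$, then there are $t_0$, $\varrho$ and an admissible disturbance on $[0,t_0)$ such that every admissible continuation gives $z(t)\in S\cap\varrho\mathbb B$ for a.e. $t\ge t_0$.

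*Proof:* Suppose not. Given a disturbance on $[0,t_j)$, extend it to $[0,t_{j+1})$, with $t_{j+1}\ge t_j+1$, so that $z\notin S\cap j\mathbb B$ on a subset of $[t_j,t_{j+1})$ of positive measure. Doing this for $j=1,2,\dots$ produces a disturbance that contradicts Definition 2.1. ∎

### D. Explanation of the challenge

**Example 2.1.** Consider one agent with output $y=(y^{(1)},y^{(2)})$ and
$$\dot y=u,\qquad \dot\eta=\eta-y^{(1)}+w. \tag{4}$$
Let $\Omega$ be the unit disc and $f(y)=\frac12\|y-2y^*\|^2$, where $\|y^*\|=1$.

To keep $\eta$ bounded, $y^{(1)}$ needs an interval of length $2\varepsilon$. A round safety set must therefore have radius at least $\varepsilon$, and it contains points whose loss is at least $2\varepsilon$. If $y^*=e_2$, however, the agent can move along a horizontal chord at depth about $\varepsilon^2/2$. If $y^*=e_1$, the required motion is normal to the boundary and this saving is unavailable. Thus the shape of the safety set must be learned together with its position.

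Adding up the measured gradients is not reliable for this purpose. For two agents with $f_{1,2}(y)=\frac12(\kappa y^{(1)}\pm y^{(2)})^2$, gradients measured at $(\pm\theta,0)$ sum to $(0,2\kappa\theta)$. The second component of $\nabla f$ is zero on the whole segment between these points, and $\kappa$ can be arbitrarily large.

## III. Distributed Decision-Making and Control Protocol Based on Shaped Safety Sets

We omit the index $i$ when discussing one agent.

**Definition 3.1.** A *tube of level* $\varepsilon$ is a triple $\mathcal T=(\bar z,Q,J)$, where $\bar z=\operatorname{col}(\bar x,\bar u)$ is an equilibrium, $Q\succ0$, $J=\operatorname{col}(X,Y)\in\mathbb R^{\nu\times n}$ with $X\succ0$, and
$$MJ+J^TM^T+\varepsilon^2EE^T+J^TQ^{-1}J\prec0. \tag{5}$$
Its *section* and its feedback are
$$[\mathcal T]=\bar z+3nQ^{1/2}\mathbb B,\qquad u=\bar u+YX^{-1}(x-\bar x). \tag{6}$$

Inequality (5) is the standard bounded real inequality for state feedback. By a Schur complement, its solutions $(Q,J)$ form a convex set.

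**Lemma 3.1.** Tubes have the following properties.

1. If $\mathcal T$ has level $\varepsilon$, $z'$ is an equilibrium and $0<a\le1$, then $(1-a)z'+a[\mathcal T]$ is the section of a tube of level $a\varepsilon$.
2. If $\mathcal T$ has level $\varepsilon$ and $x(0)=\bar x$, its feedback keeps $z(t)\in[\mathcal T]$ for all $t\ge0$.
3. For all sufficiently small $\varepsilon\ge0$, a given equilibrium in $\operatorname{Int}Z$ is the center of a tube of level $\varepsilon$ with section in $Z$.

*Proof:* See Appendix I. ∎

**Assumption 3.1.** Agent $i$ starts at $x_i(0)=\bar x_i$ for a given tube of level $\varepsilon$ with section in $Z_i$.

By Lemma 3.1, this holds for small $\varepsilon$ whenever the agents start at equilibria in the interiors of their constraint sets.

*Control layer.* A *transfer* from $\mathcal T_0$ to $\mathcal T_1$, begun at time $t_0$, applies the feedback of the tube
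$$\bar z_\lambda=(1-\lambda)\bar z_0+\lambda\bar z_1,\qquad 
(Q_\lambda,J_\lambda)=\frac{(1-\lambda)^2(Q_0,J_0)+\lambda^2(Q_1,J_1)}{(1-\lambda)^2+\lambda^2}. \tag{7}$$
Here $\lambda(t)$ equals $0$ on $[t_0,t_0+T]$, rises linearly to $1$ on $[t_0+T,t_0+2T]$, and then stays at $1$. The transfer is complete at time $t_0+2T$.

**Lemma 3.2.** For two tubes of level $\varepsilon$, there is $T\ge1$, depending only on the agent's model, $\varepsilon$, the tubes and $x(t_0)$, such that for all admissible disturbances
$$z(t)\in(1-\lambda(t))[\mathcal T_0]+\lambda(t)[\mathcal T_1],\qquad t\ge t_0+T.$$

*Proof:* See Appendix I. ∎

Every transfer uses such a $T$, and a waiting agent keeps its current feedback. The first half of a transfer also keeps the old feedback. Induction from Lemma 3.1(2) therefore gives the following property.

**(P)** During a transfer, $z(t)$ lies in the convex hull of the two sections. At all other times, it lies in the current section.

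*Decision-making layer.* Fix a tolerance $\tau\ge0$ and put
$$r=\frac1{48p},\qquad \theta=\frac r{2\sqrt p},\qquad \mathcal D=\{\pm e_1,\dots,\pm e_p\},\qquad \mathcal A=r\mathcal D .$$
Starting with $P_0=\Omega$, the agents perform rounds $k=0,1,\dots$. Write $\phi_k=\phi_{P_k}$ and $R_k=R_{P_k}$, and define the *cells*
$$W_k^a=\phi_k(a+\theta\mathbb B)\subseteq P_k,\qquad a\in\mathcal A\cup\{0\}.$$

- **S1.** For each cell, agent $i$ selects a tube of level $\varepsilon$ with section in $Z_i(W_k^a)$. If for some agent and cell no such tube exists, all agents stop.
- **S2.** For each $a\in\mathcal A$, agent $i$ completes a transfer to the corresponding tube and measures one subgradient at its actual output. Let $g_i^a$ be this subgradient multiplied by $R_k$.
- **S3.** For each $d\in\mathcal D$, agent $i$ chooses $g_{i,d}\in\{g_i^a:a\in\mathcal A\}$ maximizing $d^Tg_{i,d}$. The network computes $v^d=\sum_ig_{i,d}$. For a common $d$ maximizing $d^Tv^d$, set
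$$v_k=v^d,\qquad \omega_k=(p+2)\|v_k\|.$$
The round is now *completed*.
- **S4.** If $\omega_k\le\tau$, stop. Otherwise set
$$P_{k+1}=P_k\cap\{\phi_k(s):v_k^Ts\le\|v_k\|/4\}. \tag{8}$$

On stopping, the agents select the first completed round $j$ with the least $\omega_j$. Each agent transfers to its tube for $W_j^0$ and stays there. If no round was completed, they keep their initial tubes.

**Remark 3.1.** Each round sends $O(p^2)$ numbers over each tree edge. Local computations are taken to be exact. In the output-constrained case, S1 requires one linear matrix inequality per agent: replace $Q^{-1}$ in (5) by $(3n/\theta)^2\bar C^TR_k^{-2}\bar C$, and add a small multiple of $I$ after solving.

**Remark 3.2.** Centroid cuts and shallow cuts are classical [17], [21], and cutting planes have been used in distributed optimization [22]. The purpose of S3 is to obtain a valid cut when every summand is sampled at a different uncertain point.

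## IV. Convergence Analysis via Comparison with All Controllers

Define
$$\alpha=\frac1{8(p+2)},\qquad \beta=\frac\theta{p+2},\qquad \Lambda_0=\max_i4n_i^2(m_i+2)\nu_i^{3/2},$$
$$\Lambda=\frac{\Lambda_0}{\alpha\beta}=768\,p^{3/2}(p+2)^2\Lambda_0 .$$

The first lemma shows that $\omega_k$ bounds the loss on the central cell, and that the cut retains a comparable sublevel set.

**Lemma 4.1.** In every completed round, $W_k^0\subseteq\Omega_{\omega_k}$. Whenever (8) is applied,
$$P_{k+1}\supseteq P_k\cap\Omega_{\alpha\omega_k},\qquad \operatorname{vol}P_{k+1}\le\tfrac89\operatorname{vol}P_k .$$

*Proof:* See Appendix II. ∎

The second lemma shows that restricting attention to tubes costs only a dimensional factor, even for thin and asymmetric sets.

**Lemma 4.2.** Let $S$ be closed and convex with an equilibrium in its interior. If the agent holds $S$ at level $\varepsilon$, then $S$ contains the section of a tube of level $\varepsilon/\Lambda_0$.

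*Proof:* See Appendix III. ∎

This lemma applies to $Z_i(\Omega_\delta)$ for every $\delta>0$. To find an interior equilibrium, move an equilibrium in $Z_i$ with output $y^*$ slightly toward an equilibrium in $\operatorname{Int}Z_i$.

**Theorem 4.1.** Under Assumptions 2.1, 2.2 and 3.1, for all admissible disturbances and all choices of subgradients, the protocol satisfies
$$\mathcal L\le\max\{\tau,\ \Delta(\Lambda\varepsilon)\}. \tag{9}$$
If $\delta_0=\max\{\tau,\Delta(\varepsilon)\}>0$, it stops after at most
$$1+9p\ln^+\frac{8(p+2)\Phi}{\delta_0} \tag{10}$$
rounds, and all states and inputs are bounded. If it never stops, then $y_i(t)\to y^*$ for every $i$.

*Proof:* Suppose that round $k$ begins and that $\omega_j\ge\delta>0$ for all $j<k$. Lemma 4.1 gives
$$\Omega_{\alpha\delta}\subseteq P_k. \tag{11}$$
Since $\Omega=\Omega_\Phi$, (3) and the volume bound give $\min\{1,\alpha\delta/\Phi\}^p\le(8/9)^k$. Hence
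$$k\le9p\ln^+\frac{\Phi}{\alpha\delta}. \tag{12}$$
In a completed round $j$, every agent has a tube with section in $Z_i(W_j^0)\subseteq Z_i(\Omega_{\omega_j})$. Thus $\omega_j\ge\Delta(\varepsilon)$ by Lemma 3.1(2). If another round follows, then also $\omega_j>\tau$. Taking $\delta=\delta_0$ proves (10). Only finitely many sections are then used, so (P) gives boundedness.

We prove (9) in three cases.

*Case 1: The protocol stops in S4.* The final sections have outputs in $\Omega_\tau$, so $\mathcal L\le\tau$.

*Case 2: The protocol stops in S1 of round $k$.* We may assume $\Delta(\Lambda\varepsilon)<\infty$. Take any $\delta>\Delta(\Lambda\varepsilon)$, and suppose that $\omega_j\ge\delta$ for all $j<k$.

By Lemma 4.2, agent $i$ has a tube of level $\varepsilon/(\alpha\beta)$ with section in $Z_i(\Omega_\delta)$. Using Lemma 3.1(1), contract it by the factor $\alpha$ toward an equilibrium in $Z_i$ with output $y^*$. By (3) and (11), the result has level $\varepsilon/\beta$ and section in $Z_i(P_k)$.

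For $a\in\mathcal A\cup\{0\}$, contract again, by the factor $\beta$, toward an equilibrium in $Z_i$ with output $\phi_k(a)$. The new tube has level $\varepsilon$ and section in $Z_i$. By Lemma 2.1(1), its outputs have the form $\phi_k(a+\beta(s-a))$ with $\|s-a\|\le p+2$, so they lie in $W_k^a$.

Thus S1 succeeds, a contradiction. Some completed round therefore has $\omega_j<\delta$, and $\mathcal L<\delta$. Let $\delta\downarrow\Delta(\Lambda\varepsilon)$.

*Case 3: The protocol never stops.* By (12), $\inf_k\omega_k=0$. Lemmas 2.1 and 4.1 give
$$\operatorname{diam}P_k\le\frac{p+1}{\theta}\operatorname{diam}\Omega_{\omega_k}.$$
Uniqueness of $y^*$ implies $\operatorname{diam}\Omega_\delta\to0$ as $\delta\to0$. The sets $P_k$ are nested and contain $y^*$, so they shrink to $y^*$. By (P), all outputs lie in $P_{k-1}$ during round $k\ge1$. Each round lasts a finite time of at least two units. Hence $y_i(t)\to y^*$ and $\mathcal L=0$. ∎

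**Corollary 4.1.** Let $\varepsilon=\tau=0$, and let each agent start at an equilibrium in $\operatorname{Int}Z_i$. Then $y_i(t)\to y^*$ for every $i$.

*Proof:* An undisturbed agent can rest at an equilibrium with output $y^*$, so $\Delta(0)=0$. Apply Lemma 3.1(3) and (9). ∎

**Remark 4.1.** The constant $\Lambda$ is large and has not been optimized. The bound (10) counts rounds, and we claim no bound on their duration. If the protocol never stops and $Z_i$ is unbounded, internal signals may grow. Any $\tau>0$ excludes this.

## V. Safety Analysis and the Price of Safety

**Theorem 5.1.** Under Assumptions 2.1, 2.2 and 3.1, the protocol achieves O1 for all admissible disturbances. In particular, $y_i(t)\in\Omega$ for all $t\ge0$.

*Proof:* Every section used by agent $i$ lies in the convex set $Z_i$. Apply (P). ∎

We next evaluate $\Delta$ under the following assumption.

**Assumption 5.1.** The problem is output-constrained. The function $f$ is strongly convex with locally Lipschitz gradient. Moreover, $\Omega=\{y:b_j(y)\le0\text{ for all }j\}$ for finitely many convex functions $b_j$ with locally Lipschitz gradients, and some $y^\circ$ satisfies $b_j(y^\circ)<0$ for all $j$.

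This includes convex bodies with $C^{1,1}$ boundary, as in [1], and polytopes.

Let $I_+$ be the set of indices that have a positive entry in at least one Karush–Kuhn–Tucker multiplier at $y^*$. The *binding normal space* is
$$\mathcal N=\operatorname{span}\{\nabla b_j(y^*):j\in I_+\}.$$

**Lemma 5.1.** Under Assumption 5.1, there are $c_1,c_2>0$ such that, for all $\delta>0$,
$$\operatorname{diam}\Omega_\delta\le c_1\sqrt\delta,\qquad \operatorname{diam}\Pi_{\mathcal N}\Omega_\delta\le c_1\delta .$$
For small $\delta>0$, $\operatorname{Int}\Omega_\delta$ contains a translate of $c_2\sqrt\delta\,(\mathbb B\cap\mathcal N^\perp)$.

*Proof:* See Appendix IV. ∎

**Definition 5.1.** A *mode* of an agent is a smooth solution $(\xi,q)$, bounded on $[0,\infty)$, of
$$\dot\xi=-A^T\xi+C^Tq,\qquad B^T\xi=0. \tag{13}$$
It is *excited* if $E^T\xi\not\equiv0$. It *lies in* a subspace $\mathcal U\subseteq\mathbb R^p$ if $q(t)\in\mathcal U$ for all $t$.

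Modes describe the zeros in the closed right half-plane. A nonzero pair $e^{-\lambda t}(\xi_0,q_0)$ is a complex mode exactly when $\operatorname{Re}\lambda\ge0$ and $(\xi_0^T,-q_0^T)$ is a left null vector of
$$\begin{bmatrix}A-\lambda I&B\\ C&0\end{bmatrix}. \tag{14}$$
Thus $q_0$ is an output direction of the zero $\lambda$. Appendix V shows that the modes form a finite-dimensional space of exponential polynomials.

**Lemma 5.2.** Consider an output-constrained agent and a subspace $\mathcal U$. There is $c>0$, depending only on the agent's matrices and $\mathcal U$, such that the following hold for all $\varepsilon\ge0$ and closed $W\subseteq\Omega$.

1. If an excited mode lies in $\mathcal U$ and the agent holds $Z(W)$ at level $\varepsilon$, then $\operatorname{diam}\Pi_{\mathcal U}W\ge c\varepsilon$.
2. If no excited mode lies in $\mathcal U$ and $\operatorname{Int}W$ contains a translate of $c\varepsilon(\mathbb B\cap\mathcal U^\perp)$, then the agent holds $Z(W)$ at level $\varepsilon$.

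Moreover, no nonzero mode lies in $\{0\}$.

*Proof:* See Appendix V. ∎

**Theorem 5.2.** Under Assumptions 2.1, 2.2 and 5.1, exactly one of the following holds.

1. No agent has an excited mode, and $\Delta(\varepsilon)=0$ for every $\varepsilon$.
2. Some agent has an excited mode, no agent has one lying in $\mathcal N$, and $\Delta(\varepsilon)=\Theta(\varepsilon^2)$.
3. Some agent has an excited mode lying in $\mathcal N$, and $\Delta(\varepsilon)=\Theta(\varepsilon)$.

From any initial equilibria with outputs in $\operatorname{Int}\Omega$, and for all small $\varepsilon$, the protocol with $\tau=0$ is safe and its worst-case loss has the same order as $\Delta(\varepsilon)$.

*Proof:* In the first case, apply Lemma 5.2(2) with $\mathcal U=\mathbb R^p$. It requires only that $\Omega_\delta$ have nonempty interior, which holds for every $\delta>0$.

In the second case, let $\delta>\Delta(\varepsilon)$. Lemma 5.2(1) with $\mathcal U=\mathbb R^p$ and Lemma 5.1 give $c\varepsilon\le c_1\sqrt\delta$. Conversely, Lemma 5.2(2) with $\mathcal U=\mathcal N$ applies to every agent when $c_2\sqrt\delta$ is a sufficiently large constant multiple of $\varepsilon$. Hence $\Delta(\varepsilon)=\Theta(\varepsilon^2)$.

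In the third case, Lemma 5.2(1) with $\mathcal U=\mathcal N$ gives $c\varepsilon\le c_1\delta$ for every $\delta>\Delta(\varepsilon)$. Conversely, (3) shows that for small $\delta$, $\operatorname{Int}\Omega_\delta$ contains a ball of radius proportional to $\delta$. Lemma 5.2(2) with $\mathcal U=\{0\}$ then gives $\Delta(\varepsilon)=O(\varepsilon)$.

The last claim follows from Lemma 3.1(3), Theorems 4.1 and 5.1, and Remark 2.2. ∎

**Corollary 5.1.** Under the assumptions of Theorem 5.2, the following hold.

1. Suppose that for every agent, (14) loses rank by at most one at each $\lambda$ with $\operatorname{Re}\lambda\ge0$. There are at most $\sum_in_i$ lines in $\mathbb R^p$, determined by the agents' matrices, such that $\Delta(\varepsilon)=O(\varepsilon^2)$ whenever $\dim\mathcal N\le1$ and $\mathcal N$ is not one of these lines.
2. Suppose that $\nabla f(y^*)\ne0$ and agent $i$ has an excited mode. There is $c>0$ such that $\max_Wf-f^*\ge c\varepsilon$ for every Euclidean ball $W\subseteq\Omega$ for which agent $i$ holds $Z_i(W)$ at level $\varepsilon$.

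*Proof:* The modes lying in $\mathcal N$ form a finite-dimensional space invariant under differentiation. If it is nonzero, its complexification contains some $e^{-\lambda t}(\xi_0,q_0)$ with $q_0\ne0$. When $\dim\mathcal N\le1$, the vector $q_0$ determines $\mathcal N$, and $\lambda$ determines $q_0$ up to a scalar. Agent $i$ has at most $n_i$ zeros. This proves the first claim.

For the second, Lemma 5.2(1) bounds $\operatorname{diam}W$ below by a positive multiple of $\varepsilon$. The function $\nabla f(y^*)^T(y-y^*)$ is nonnegative on $W$, is at most $f(y)-f^*$, and varies by $\|\nabla f(y^*)\|\operatorname{diam}W$ on $W$. ∎

**Remark 5.1.** The first case of Theorem 5.2 corresponds to classical almost disturbance decoupling [12], [13]. It is also classical that the effect of a zero can be moved between outputs [14]. Theorem 5.2 determines when this effect can be moved along the boundary, and the loss that remains. By Corollary 5.1(2), bounds based on round safety sets lose a full order in the second case whenever $\nabla f(y^*)\neq0$.

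The inputs used in Theorem 5.2 need not be bounded uniformly in $\varepsilon$. The next theorem allows actuator and state limits.

**Theorem 5.3.** Under Assumptions 2.1 and 2.2, suppose that $\Omega$, $f$ and all $Z_i$ are semialgebraic. Then either $\Delta(\varepsilon)=0$ for all small $\varepsilon$, or $\Delta(\varepsilon)=\Theta(\varepsilon^a)$ for a rational $a\ge1$. From equilibria in $\operatorname{Int}Z_i$, the protocol with $\tau=0$ attains this order. Every rational $a\ge1$ occurs.

*Proof:* Let $\Delta'(\varepsilon)$ be the infimum of the $\delta>0$ for which every $Z_i(\Omega_\delta)$ contains the section of a tube of level $\varepsilon$. Lemmas 3.1 and 4.2 give
$$\Delta'(\varepsilon/\Lambda_0)\le\Delta(\varepsilon)\le\Delta'(\varepsilon).$$
Contracting a tube from Lemma 3.1(3) toward an equilibrium in $Z_i$ with output $y^*$ shows that $\Delta'(\varepsilon)=O(\varepsilon)$.

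By the Tarski–Seidenberg theorem, $\Delta'$ is semialgebraic near zero. A nonnegative semialgebraic function either vanishes near $0^+$ or is asymptotic to $c\varepsilon^a$ with $c>0$ and $a$ rational [24]. This proves the dichotomy, and Theorem 4.1 gives attainment. Section VI realizes all the exponents. ∎

## VI. Examples

*Exact values for Example 2.1.* System (4) has the mode $\xi=(0,0,e^{-t})$, $q=-e^{-t}e_1$. By (V.1), a set $Z(\Omega_\delta)$ can be held only if $\Omega_\delta$ has width at least $2\varepsilon$ along $e_1$.

Conversely, suppose the width exceeds $2\varepsilon$. Then $\Omega_\delta$ contains a segment $\{\bar y+\sigma d:|\sigma|\le\rho\}$ with $d^{(1)}=1$ and $\rho>\varepsilon$. Start at the equilibrium with output $\bar y$, write $y=\bar y+\sigma d$, and apply
$$u=\big[(k+1)^2(\eta-\bar y^{(1)})-(2k+1)\sigma\big]d,\qquad k>0 .$$
The transfer function from $w$ to $\sigma$ is $(k+1)^2/(s+k)^2$. Hence $|\sigma|\le(1+1/k)^2\varepsilon\le\rho$ for large $k$, and $\eta$ is bounded. Computing the width of $\Omega_\delta$ gives, for $\varepsilon<1$,
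$$\Delta(\varepsilon)=\begin{cases}2\varepsilon+2\varepsilon^2,& y^*=e_1,\\ 2\big(1-\sqrt{1-\varepsilon^2}\big),& y^*=e_2.\end{cases}$$
At $\varepsilon=0.01$, these values differ by a factor of about 200.

*Fractional exponents.* For $1\le l<n$, consider one agent with
$$\dot x^{(j)}=x^{(j+1)}\ \ (j\ne l,n),\qquad \dot x^{(l)}=x^{(l+1)}+w,\qquad \dot x^{(n)}=u,\qquad y=x^{(1)} .$$
Let $\Omega=[0,1]$, $f(y)=y$ and $Z=\{y\in\Omega,\ |u|\le1\}$. By Lemma 3.1, the agent holds $Z$ at some level $\varepsilon_0>0$. The dynamics are preserved by the scaling
$$x^{(j)}(t)\mapsto s^{n-j+1}x^{(j)}(t/s),\qquad u(t)\mapsto u(t/s),\qquad w(t)\mapsto s^{n-l}w(t/s).$$
Thus $\Delta(s^{n-l}\varepsilon_0)\le s^n$ for $0<s\le1$.

Conversely, suppose the agent holds $Z(\Omega_\delta)$, and start the clock at the time given by Lemma 2.2. Fix a nonzero $\psi\in C_c^\infty(0,1)$ and put $\psi_T(t)=\psi(t/T)$. Test the distributional identity $\partial_t^ny=u+\partial_t^{n-l}w$ against $\psi_T$, with $w=\varepsilon\operatorname{sign}\partial_t^{n-l}\psi_T$. This gives
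$$\varepsilon T^{l-n}\le c(\delta T^{-n}+1),$$
where $c$ depends only on $\psi$, $n$ and $l$. Taking $T=\delta^{1/n}$ yields $\Delta(\varepsilon)=\Theta(\varepsilon^{n/(n-l)})$. Every rational exponent greater than one has this form.

## VII. Conclusion

For output-constrained linear agents with smooth strongly convex costs, the price of safety is zero, quadratic or linear in the disturbance bound. It is linear exactly when the disturbance excites an unstable zero mode that lies in the binding normal space. A distributed protocol attains these orders from measured subgradients. For the more general convex data of Section II, it matches every controller up to a dimensional factor in the disturbance level. The results use exact models and state measurements. Sensor noise, the duration of the rounds and the best value of $\Lambda$ are left open.

## Appendix I: Proofs of Lemmas 3.1 and 3.2

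*Proof of Lemma 3.1:* For the first claim, use the triple $((1-a)z'+a\bar z,\,a^2Q,\,a^2J)$ at level $a\varepsilon$. This multiplies (5) by $a^2$.

For the second, we use the classical comparison of peak gain with Gramians [19], [20]. Put $K=YX^{-1}$, $A_K=A+BK$ and $G=Q^{-1/2}\operatorname{col}(I,K)$. Then (5) reads
$$A_KX+XA_K^T+\varepsilon^2EE^T+XG^TGX\prec0 .$$
So $A_K$ is Hurwitz, and
$$\varepsilon^2\int_0^\infty e^{A_Kt}EE^Te^{A_K^Tt}dt\preceq X,\qquad \int_0^\infty e^{A_K^Tt}G^TGe^{A_Kt}dt\preceq X^{-1}.$$
Substituting $t=2s$ and applying the Cauchy–Schwarz inequality gives
$$\varepsilon\int_0^\infty\|Ge^{A_Kt}E\|dt\le2\int_0^\infty\|Ge^{A_Ks}X^{1/2}\|_F\,\|\varepsilon X^{-1/2}e^{A_Ks}E\|_F\,ds\le2n. \tag{I.1}$$
Hence $\|Q^{-1/2}(z(t)-\bar z)\|\le2n$.

For the third, stabilizability provides $J$ with $X\succ0$ and $MJ+J^TM^T\prec0$. Then (5) holds for a large $Q$ and all small levels. Center this tube at the given equilibrium, and contract it until its section lies in $Z$. ∎

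*Proof of Lemma 3.2:* Let $A_\lambda$ be the closed-loop matrix of (7), and put $\tilde x=x-\bar x_{\lambda(t)}$. Then
$$\dot{\tilde x}=A_{\lambda(t)}\tilde x+Ew-\dot\lambda(\bar x_1-\bar x_0),\qquad |\dot\lambda|\le1/T .$$
All matrices depend smoothly on $\lambda\in[0,1]$. By compactness, there is $\kappa>0$ with
$$A_\lambda^TX_\lambda^{-1}+X_\lambda^{-1}A_\lambda\preceq-2\kappa X_\lambda^{-1}.$$
Below, $c$ denotes constants independent of $T$, $t$ and $w$. We have $\|e^{A_\lambda s}\|\le ce^{-\kappa s}$. For large $T$, the function $V=\tilde x^TX_{\lambda(t)}^{-1}\tilde x$ satisfies $\dot V\le-\kappa V+c$. Therefore $\|\tilde x\|\le c$.

Fix $t\ge t_0+T$ and put $\lambda=\lambda(t)$. For $s\in[t_0,t]$,
$$\dot{\tilde x}(s)=A_\lambda\tilde x(s)+Ew(s)+\rho(s),\qquad \|\rho(s)\|\le c(1+t-s)/T .$$
Variation of constants and (I.1) give, for large $T$,
$$\|Q_\lambda^{-1/2}(z(t)-\bar z_\lambda)\|\le2n+c(e^{-\kappa T}+1/T)\le3n/\sqrt2 .$$
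Since $(1-\lambda)^2+\lambda^2\ge1/2$, every vector $h$ satisfies
$$\|Q_\lambda^{1/2}h\|\le\sqrt2\big((1-\lambda)\|Q_0^{1/2}h\|+\lambda\|Q_1^{1/2}h\|\big).$$
Comparing support functions shows that $\bar z_\lambda+(3n/\sqrt2)Q_\lambda^{1/2}\mathbb B\subseteq(1-\lambda)[\mathcal T_0]+\lambda[\mathcal T_1]$. ∎

## Appendix II: Proof of Lemma 4.1

Work in the coordinates $s=\phi_k^{-1}(y)$, keeping the names $f_i$ and $f$, and write $v=v_k$. By (P), $g_i^a$ is a subgradient of $f_i$ at some $s_i^a\in a+\theta\mathbb B$. For every unit vector $h$,
$$\max_{a\in\mathcal A}h^Ts_i^a\ge r/\sqrt p-\theta=\theta .$$
Thus $\theta\mathbb B\subseteq\operatorname{conv}\{s_i^a:a\in\mathcal A\}$ for every $i$.

Let $a_i$ be the index used by agent $i$ in the sum $v$. Define the affine minorants
$$\ell_i(s)=f_i(s_i^{a_i})+(g_i^{a_i})^T(s-s_i^{a_i})\le f_i(s).$$
Their sum $\ell$ has gradient $v$. The subgradient inequality at $s_i^a$ gives
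$$(f_i-\ell_i)(s_i^a)\le(g_i^a-g_i^{a_i})^T(s_i^a-s_i^{a_i})\le2(r+\theta)\sum_{d\in\mathcal D}d^Tg_{i,d}.$$
The last sum is the sum of the coordinate ranges of agent $i$'s samples, so it bounds $\|g_i^a-g_i^{a_i}\|$.

Since $f_i-\ell_i$ is convex, the same bound holds on $\theta\mathbb B$. Now sum over $i$, using $d^Tv^d\le\|v\|$ and $r+\theta\le1/(32p)$. We obtain
$$0\le f-\ell\le4p(r+\theta)\|v\|\le\|v\|/8\quad\text{on }\theta\mathbb B. \tag{II.1}$$

If $f(s)\le f^*+\|v\|/8$, then (II.1) and $f(0)\ge f^*$ give
$$v^Ts=\ell(s)-\ell(0)\le f(s)-f(0)+\|v\|/8\le\|v\|/4 .$$
Since $\alpha\omega_k=\|v\|/8$, this proves the inclusion for $P_{k+1}$. In particular, $y^*$ belongs to every $P_k$, so its coordinate vector $s^*$ satisfies $\|s^*\|\le p+1$. For $s\in\theta\mathbb B$,
$$f(s)-f^*\le\ell(s)-\ell(s^*)+\|v\|/8\le(\theta+p+1+\tfrac18)\|v\|\le\omega_k .$$
Finally, by Lemma 2.1(2), the cut removes at least a fraction $1/e-1/4>1/9$ of the volume. ∎

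## Appendix III: Proof of Lemma 4.2

We first prove a theorem of alternatives, of the type studied in [23].

**Lemma III.1.** Let $(A,B)$ be stabilizable, let $\gamma\ge0$, and let $D$ have $\nu$ columns. Suppose that no $J$ with $\Gamma J\succ0$ satisfies
$$\Psi(J):=MJ+J^TM^T+\gamma^2EE^T+J^TD^TDJ\prec0. \tag{III.1}$$
Then there are $L\in\mathbb R^{n\times l}$ of rank $l\ge1$, $F\in\mathbb R^{l\times l}$ and $\Theta$ such that
$$F+F^T\preceq0,\qquad M^TL+\Gamma^TLF=D^T\Theta,\qquad 0<\|\Theta\|_F\le\gamma\|E^TL\|_F. \tag{III.2}$$

*Proof:* The set $\{\Psi(J)+V:\Gamma J\succ0,\ V\succ0\}$ is convex and omits zero. Separation gives a nonzero $\Sigma\succeq0$ with $\operatorname{tr}(\Sigma\Psi(J))\ge0$ whenever $\Gamma J\succ0$. By continuity, this also holds when $\Gamma J\succeq0$. Factor $\Sigma=LL^T$ with $L$ of full column rank. Then $\operatorname{tr}(\Sigma\Psi(J))=\varphi(JL)$, where
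$$\varphi(G)=2\operatorname{tr}(L^TMG)+\|DG\|_F^2+\gamma^2\|E^TL\|_F^2 .$$

Let $G=\operatorname{col}(G_x,G_u)$ satisfy $V=L^TG_x\succ0$. Then $G=JL$ for
$$J=\operatorname{col}\big(G_xV^{-1}G_x^T,\ G_u(L^TL)^{-1}L^T\big),$$
and $\Gamma J\succeq0$. Hence $\varphi(G)\ge0$.

Define the convex function $\psi(V)=\inf\{\varphi(G):L^T\Gamma G=V\}$ on $\mathbb R^{l\times l}$. It is never $+\infty$, because the constraint map is onto, and it is nonnegative for $V\succ0$. It is therefore finite and continuous everywhere, and nonnegative for $V\succeq0$.

Separating its strict epigraph from $\{(V,0):V\succeq0\}$ gives an affine minorant $a_0-2\operatorname{tr}(F^TV)$ that is nonnegative for $V\succeq0$. Thus $a_0\ge0$ and $F+F^T\preceq0$. With $H=M^TL+\Gamma^TLF$, we obtain
$$2\operatorname{tr}(H^TG)+\|DG\|_F^2+\gamma^2\|E^TL\|_F^2\ge0\quad\text{for all }G.$$
The columns of $H$ must be orthogonal to $\ker D$, so $H=D^TDG_0$ for some $G_0$. Taking $\Theta=DG_0$ and $G=-G_0$ gives the upper bound in (III.2).

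If $\Theta=0$, then $A^TL=-LF$ and $B^TL=0$. An eigenvector of $F$ then yields an eigenvector of $A^T$ in $\ker B^T$ whose eigenvalue has nonnegative real part. This contradicts stabilizability. ∎

*Proof of Lemma 4.2:* Apply Lemma 2.2, enlarge $\varrho$ if necessary, replace $S$ by $S\cap\varrho\mathbb B$, and reset the clock. We may thus assume that $S$ is compact, has an interior equilibrium, and contains $z(t)$ for a.e. $t\ge0$ under every admissible disturbance.

*Step 1: Choice of an ellipsoid.* By stabilizability, $\dim\ker M=m$. The centroid of $S_0=S\cap\ker M$ lies in $\operatorname{Int}S$, because $\ker M$ meets $\operatorname{Int}S$. Translate this centroid to zero, which leaves the dynamics unchanged. Lemma 2.1 gives $-S_0\subseteq mS_0$ and a matrix $Q\succ0$ with
$$Q^{1/2}\mathbb B\subseteq S\cap(-S)\subseteq\sqrt\nu\,Q^{1/2}\mathbb B .$$

We claim that every random vector $\hat z\in S$ with $M\,\mathbb E\hat z=0$ satisfies
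$$\mathbb E\|Q^{-1/2}\hat z\|\le(m+2)\nu^{3/2}. \tag{III.3}$$
Let $a$ belong to the polar set $S^\circ$. Then $a^T\hat z\le1$, so $|a^T\hat z|\le2-a^T\hat z$. Since $\mathbb E\hat z\in S_0$, we also have $-a^T\mathbb E\hat z\le m$. Hence $\mathbb E|a^T\hat z|\le m+2$.

The left side is even and convex in $a$. The bound therefore extends to $\operatorname{conv}(S^\circ\cup-S^\circ)=(S\cap-S)^\circ$. This set contains each vector $\nu^{-1/2}Q^{-1/2}e_j$. Summing over $j$ proves (III.3).

*Step 2: Construction of a bounded disturbance.* Put $\gamma=3n\varepsilon/\Lambda_0$ and $D=Q^{-1/2}$. Suppose that (III.1) has no solution, and take $L,F,\Theta$ from Lemma III.1. Then $\varepsilon>0$, and we may normalize so that $\|E^TL\|_F=1$ and $\|\Theta\|_F\le\gamma$.

Fix a step $h>0$. The matrix $e^{Fh}$ is a contraction. In its singular value decomposition, replace each singular value by a random sign with that mean. This gives a random orthogonal matrix with finitely many values and mean $e^{Fh}$. Let $U_0,U_1,\dots$ be independent copies.

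Independently, let $\zeta_0$ be uniform on $\{\pm e_1,\dots,\pm e_l\}$, and put $\zeta_{k+1}=U_k\zeta_k$. Then
$$\|\zeta_k\|=1,\qquad \mathbb E\zeta_k=0,\qquad \mathbb E\zeta_k\zeta_k^T=I/l .$$
Apply the admissible disturbance $w=\varepsilon E^TL\zeta_k$ on $[kh,(k+1)h)$. It has finitely many outcomes on each bounded interval, so the strategy need not be measurable.

*Step 3: Averaging.* Let $x_k=x(kh)$, and let $\hat z_k\in S$ be the time average of $z$ on $[kh,(k+1)h]$. Then
$$x_{k+1}=x_k+h(M\hat z_k+\varepsilon EE^TL\zeta_k),\qquad x_{k+1}=\Gamma\hat z_k+O(h). \tag{III.4}$$
The error is uniform because $S$ is compact. By causality, $U_k$ is independent of $(\zeta_k,x_{k+1})$. Using $\mathbb EU_k=I+hF+O(h^2)$ and (III.2), we obtain
$$\mathbb E[\zeta_{k+1}^TL^Tx_{k+1}]-\mathbb E[\zeta_k^TL^Tx_k]=h\,\mathbb E[(\Theta\zeta_k)^TQ^{-1/2}\hat z_k]+\frac{h\varepsilon}{l}+O(h^2).$$
Sum over $k<\bar k$ and divide by $\bar kh$. The left side tends to zero as $\bar k\to\infty$, because $x_k$ is bounded.

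Along a subsequence, the average of the laws of $\hat z_0,\dots,\hat z_{\bar k-1}$ converges weakly to the law of some $\hat z\in S$. Averaging the first identity in (III.4) shows that $M\,\mathbb E\hat z=0$. By (III.3),
$$\frac\varepsilon n\le\frac\varepsilon l\le\gamma(m+2)\nu^{3/2}+O(h)\le\frac{3\varepsilon}{4n}+O(h).$$
This is false for small $h$.

Hence (III.1) has a solution $J$, and $(0,Q,J)$ is a tube of level $\gamma$. Contracting it by $1/(3n)$ toward zero gives a tube of level $\varepsilon/\Lambda_0$ with section $Q^{1/2}\mathbb B\subseteq S$. ∎

## Appendix IV: Proof of Lemma 5.1

All gradients below are evaluated at $y^*$. Multipliers exist by Slater's condition. Averaging gives one, $\pi$, whose support is exactly $I_+$. Then $\nabla f=-\sum_{j\in I_+}\pi_j\nabla b_j$. If $f$ is $\sigma$-strongly convex and $y\in\Omega_\delta$, then
$$\delta\ge\sum_{j\in I_+}\pi_j\nabla b_j^T(y^*-y)+\frac\sigma2\|y-y^*\|^2 .$$
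Every term is nonnegative. This proves both diameter bounds.

There is $d\in\mathcal N^\perp$ with $\nabla b_j^Td<0$ for every active $j\notin I_+$. Otherwise, Gordan's theorem would give a nontrivial nonnegative combination of these gradients lying in $\mathcal N$. Adding a small multiple of that linear relation to $\pi$ would enlarge its support.

Choose $\rho>0$ so that every $t\in D_0:=d+\rho(\mathbb B\cap\mathcal N^\perp)$ satisfies $\nabla b_j^Tt\le0$ for all active $j$. Scaling $d$ and $\rho$ together, we can arrange $D_0\subseteq\kappa\mathbb B$ for any prescribed $\kappa>0$.

For $t\in D_0$, put $y=y^*+s(y^\circ-y^*)+\sqrt s\,t$. Let $L_0$ be a Lipschitz constant for the gradients near $y^*$. For active $j$,
$$b_j(y)\le s\,b_j(y^\circ)+L_0\big(s^2\|y^\circ-y^*\|^2+s\kappa^2\big).$$
Fix $\kappa$ small. The right side is then negative for all small $s>0$, and the inactive constraints also remain strict. Since $\nabla f\in\mathcal N$, the same expansion gives $f(y)-f^*\le cs$ for some $c>0$. Take $s=\delta/(2c)$. ∎

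## Appendix V: Proof of Lemma 5.2

*Structure of the modes.* Equation (13) is $\mathcal R(d/dt)\operatorname{col}(\xi,q)=0$, where
$$\mathcal R(s)=\begin{bmatrix}sI+A^T&-C^T\\ B^T&0\end{bmatrix}.$$
By (2), some square submatrix of order $n+p$ has a nonzero determinant $\chi(s)$. Multiplication by its adjugate gives $\chi(d/dt)\operatorname{col}(\xi,q)=0$. Thus the modes form a finite-dimensional space of bounded exponential polynomials, invariant under differentiation.

Each mode is the sum of an exponentially decaying part and a trigonometric polynomial. Both parts are obtained by applying polynomials in $d/dt$. They are therefore modes, and they lie in $\mathcal U$ if the original mode does.

If a nonzero mode had $q\equiv0$, there would be a complex mode $e^{-\lambda t}(\xi_0,0)$ with $\xi_0\ne0$ and $\operatorname{Re}\lambda\ge0$. Then $A^T\xi_0=\lambda\xi_0$ and $B^T\xi_0=0$, contrary to stabilizability. This proves the last assertion.

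*Proof of the first claim.* Choose an excited mode lying in $\mathcal U$ that is either decaying or trigonometric. Along any trajectory,
$$\frac d{dt}\,\xi^Tx=q^Ty+\xi^TEw .$$
Start the clock at the time given by Lemma 2.2. Apply the two continuations $w^\pm=\pm\varepsilon E^T\xi/\|E^T\xi\|$, set to zero where $E^T\xi=0$. They start from the same state. Subtracting and integrating gives
$$2\varepsilon\int_0^T\|E^T\xi\|dt\le\int_0^T|q^T(y^+-y^-)|dt+2\varrho\|\xi(T)\|. \tag{V.1}$$
The integrand on the right is at most $\|q\|\operatorname{diam}\Pi_{\mathcal U}W$.

For a decaying mode, let $T\to\infty$. For a trigonometric mode, divide by $T$ first, and use the fact that the norm of a nonzero trigonometric polynomial has a positive mean. In both cases, $\operatorname{diam}\Pi_{\mathcal U}W\ge c\varepsilon$, with $c>0$ depending only on the chosen mode.

*Proof of the second claim.* Put $\Pi=\Pi_{\mathcal U^\perp}$. If a mode has $\Pi q=0$ on $[0,1]$, it lies in $\mathcal U$ by analyticity, and so $E^T\xi\equiv0$. Since the space of modes is finite-dimensional, there is $c_0>0$ such that every mode satisfies
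$$\|E^T\xi(0)\|^2\le c_0^2\int_0^1\|\Pi q(t)\|^2dt. \tag{V.2}$$

For $\eta>0$, put $V=c_0\varepsilon\Pi+\eta I$, $D=V^{-1}\bar C$ and $\gamma=\varepsilon$. Suppose that (III.1) has no solution. Take $L,F,\Theta$ from Lemma III.1 and set $\Xi=V^{-1}\Theta\ne0$. Then
$$A^TL+LF=C^T\Xi,\qquad B^TL=0 .$$
Since $e^{Ft}$ is a contraction for $t\ge0$, the corresponding columns of $Le^{Ft}$ and $\Xi e^{Ft}$ form modes. Summing (V.2) over these columns gives $\|E^TL\|_F\le c_0\|\Pi\Xi\|_F$. Hence
$$c_0^2\varepsilon^2\|\Pi\Xi\|_F^2+\eta^2\|\Xi\|_F^2\le\|\Theta\|_F^2\le c_0^2\varepsilon^2\|\Pi\Xi\|_F^2,$$
a contradiction.

Thus (III.1) has a solution $J$. By strictness, (5) holds with $Q^{-1}=D^TD+\eta'I$ for a small $\eta'>0$. By (2), this tube can be centered at an equilibrium with any prescribed output $\bar y$. The outputs of its section then lie in
$$\bar y+3nV\mathbb B\subseteq\bar y+3nc_0\varepsilon(\mathbb B\cap\mathcal U^\perp)+3n\eta\mathbb B .$$
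Take $c=3nc_0$, let $\bar y$ be the center of the given translate, and choose $\eta$ so small that this set lies in $W$. Lemma 3.1(2) completes the proof. ∎
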